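\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Global convergence of EM for mixtures of any number of Exponential
densities fitted to power laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{EM for Exponential mixtures fitted to power laws}
\institute{}
\maketitle

\begin{abstract}
Mixtures of Exponential densities are routinely fitted by the EM algorithm to
heavy-tailed data that no finite mixture describes exactly. We prove that for
Pareto (Lomax) data with finite mean, and for every number $K$ of components,
population EM with all weights and rates unknown has exactly one fixed point
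with positive weights and distinct rates. This point is the best $K$-component
approximation in Kullback--Leibler divergence, and EM converges to it
geometrically from every start with positive weights and distinct rates. Its
error is $\exp\{-(2\pi+o(1))\sqrt{aK}\}$, where $a>1$ is the tail index.
Uniqueness and global convergence also hold for power laws with an exponential
cutoff, for Gamma components of known shape at least one when the true rate is
Gamma distributed and the mean is finite, and for unit-variance Gaussian
components fitted to Gaussian data of larger variance. For fixed $K$, sample EM
reaches statistical accuracy in $O(\log n)$ iterations. The proof combines total
positivity with a symmetry of the model to show that every fixed point with $K$
distinct components attracts.
\keywords{EM algorithm \and Mixture models \and Misspecification \and
Total positivity}
\end{abstract}

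\section{Introduction}\label{sec:intro}

The Expectation-Maximization (EM) algorithm~\cite{dlr} is the usual way to
compute maximum likelihood estimates in mixture models. The likelihood is not
concave, so the first question about the algorithm is whether its output depends
on where it starts. The existing global theory answers this question mainly when
the data come from a finite mixture that the model can reproduce exactly.

Chandak and Dullerud~\cite{cd} recently took up the question for Exponential
components. They prove global convergence for two equally weighted components
with one unknown scale and a known scale ratio below about $11.49$. They ask what
happens with unequal weights, with more components, and in other exponential
families. The main uses of Exponential mixtures involve a further difficulty: the
finite mixture stands in for a continuous one, most often a power law. There is
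then no true parameter toward which the iterates could contract, and it is not
clear that the best fit is even unique.

We settle the problem for the standard models of continuous heterogeneity: a
Gamma distributed rate, which produces Pareto data, and a Gaussian random mean.
Provided that the data have a finite mean, we show that for \emph{every} $K$ the
best $K$-component fit is unique, and that population EM finds it from
\emph{every} start with positive weights and distinct components. No separation
condition or warm start is needed. For Pareto data we also determine the
exponential order of the error of this fit, with its exact constant. We know of
no earlier global convergence theorem for EM that covers every $K$ for data
outside the fitted model.

We first review the relevant work on (1) mixture models and (2) the EM algorithm.

\subsubsection{Mixture models}
Replacing a continuous mixing distribution by a few mass points is standard in
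duration analysis~\cite{hs}. In queueing theory, Feldmann and Whitt~\cite{fw}
made Exponential mixtures a standard substitute for Pareto laws. EM is used for
such fits, both on samples and directly on densities~\cite{ano,ksh}. In the
second case the population iteration is the algorithm actually run.

The geometry of mixture likelihoods, including the gradient function used below,
is due to Lindsay~\cite{lindsay}. Lindsay and Roeder~\cite{lr} studied the sign
changes between a mixture and its moment approximations. Errors of order
$e^{-c\sqrt K}$ are familiar from rational approximation~\cite{newman} and from
uniform approximation by exponential sums~\cite{bh}, and our error bounds borrow
tools from that subject.

\subsubsection{EM algorithm}
Classical results give convergence to stationary points~\cite{wu} or local
convergence~\cite{bwy}. Global convergence is known for two balanced Gaussian
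components~\cite{xhm,dtz}, and it fails for three when the weights are held
fixed~\cite{jin}. The guarantees in~\cite{dwivedi,ghosh} allow misspecification
but require a suitable initialization.

The closest result is that of Balanov and Bendory~\cite{bb}. They prove global
convergence with free weights for univariate Gaussian location mixtures, provided
that the truth is a finite mixture with at most $K$ components. They count zeros
to show that a fixed point with $K$ distinct components must equal the truth, and
they show that EM cannot reach a suboptimal limit by merging or losing
components. Our Lemma~\ref{lem:fixed} is the counterpart of their
Proposition~3.1, and we too must exclude merging and loss of components. When the
truth has more than $K$ components, however, zero counting does not identify the
fixed point, and there can be several (Proposition~\ref{prop:counter}).

A second precedent is the theorem of Fleischer~\cite{fleischer} and
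Kieffer~\cite{kieffer} that Lloyd's algorithm, the hard-assignment form of EM,
has a unique fixed point for a log-concave source. One known proof shows by
diagonal dominance that every critical point is a local optimum and then applies
a topological argument; see~\cite{bp}. We follow that plan. For Lloyd's algorithm
only neighboring cells interact, and the Hessian is tridiagonal with a visible
sign pattern. For EM all components interact and the weights are extra unknowns.
Our main task is to find a hidden sign pattern in this full Hessian.

\subsection{Outline}
Section~\ref{sec:prelims} defines the models and the iteration.
Section~\ref{sec:results} states the population and finite-sample results, and
Section~\ref{sec:conclusion} lists what remains open. Appendix~\ref{app:main}
proves the main results, using the lemmas of Appendix~\ref{app:tech}.

\section{Preliminaries \& Problem Set-Up}\label{sec:prelims}

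Throughout, $\E$ is expectation under the law of the data $X$, and
$x_\pm=\max(\pm x,0)$. The letters $c,C$ without subscripts denote positive
constants that may change from line to line, and $u\lesssim v$ means $u\le Cv$.

\subsection{Finite Mixture Models}
The components belong to an exponential family on an interval $\X$, with
densities
\[
p_\lambda(x)=e^{-\lambda x}/N(\lambda),\qquad \lambda\in\Lambda,
\]
relative to a measure $\nu$. We consider two families.
\begin{itemize}
\item[(G)] $\X=\Lambda=(0,\infty)$ and $\diff\nu=x^{k-1}\diff x$, with $k\ge1$
known. These are the Gamma densities of shape $k$ and rate $\lambda$. The
Exponential case is $k=1$.
\item[(N)] $\X=\Lambda=\R$ and $\nu=\mathcal N(0,1)$, so that $p_\lambda\nu$ is
$\mathcal N(-\lambda,1)$.
\end{itemize}
In both families the mean $m(\lambda)$ of $p_\lambda$ is a decreasing bijection
from $\Lambda$ to $\X$. A $K$-component mixture has parameter
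$\theta=(w,\lambda)$ in the convex set
\[
\Theta_K=\Big\{w_j>0,\ \textstyle\sum_jw_j=1,\
\lambda_1<\dots<\lambda_K\text{ in }\Lambda\Big\}
\]
and density
\[
P(x)=\sum_{j=1}^Kw_jp_{\lambda_j}(x)=\sum_{j=1}^Kc_je^{-\lambda_jx},
\qquad c_j=w_j/N(\lambda_j).
\]
We call the $\lambda_j$ its atoms. If $f$ is the $\nu$-density of the data, the
population log-likelihood is
$\ell(\theta)=\E\log P(X)=\E\log f(X)-\KL(f\|P)$.

\subsection{The EM Algorithm}
The E-step computes the responsibilities $r_j=w_jp_{\lambda_j}/P$. The M-step
returns $\theta^+=M(\theta)$, where
\begin{equation}\label{eq:em}
w_j^+=\E\,r_j(X),\qquad w_j^+\,m(\lambda_j^+)=\E\,Xr_j(X).
\end{equation}
The population iterates are $\theta_{t+1}=M(\theta_t)$. The sample iterates
$\hat\theta_t$ use averages over i.i.d.\ observations $X_1,\dots,X_n$ in place of
$\E$.

A second form of the update will be useful. Put
\begin{equation}\label{eq:g}
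h=f/P,\qquad g(\lambda)=\int hp_\lambda\diff\nu\in(0,\infty].
\end{equation}
For $\lambda\in[\lambda_1,\lambda_K]$ the ratio $p_\lambda/P$ is bounded. If
$\E|X|<\infty$, the probability measure $Q_\lambda=hp_\lambda\nu/g(\lambda)$
therefore has a finite mean $\tilde m(\lambda)$, and
\begin{equation}\label{eq:em2}
w_j^+=w_j\,g(\lambda_j),\qquad m(\lambda_j^+)=\tilde m(\lambda_j).
\end{equation}
The function $\tilde m$ is continuous, with derivative $-\Var(Q_\lambda)<0$ on
$(\lambda_1,\lambda_K)$. Hence EM preserves the order of the atoms, and $M$ is a
continuous map from $\Theta_K$ to itself. The usual ascent inequality for EM
takes the form
\begin{equation}\label{eq:ascent}
\ell(\theta^+)-\ell(\theta)\ge
\KL(w^+\|w)+\sum_jw_j^+\KL(p_{\lambda_j^+}\|p_{\lambda_j}).
\end{equation}

\section{Main Results}\label{sec:results}

\begin{assumption}[DGP]\label{as:dgp}
In family \textup{(G)}, the data have $\nu$-density
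\[
f(x)\propto(x+b)^{-s}e^{-\tau x},\qquad b>0,\quad s>0,\quad\tau\ge0,
\]
and a finite mean; that is, $a:=s-k>1$ if $\tau=0$. In family \textup{(N)},
$X\sim\mathcal N(0,\sigma^2)$ with $\sigma>1$.
\end{assumption}

In each case $f(x)=\int e^{-\lambda x}\diff\mu(\lambda)$ for a positive measure
$\mu$ without atoms, so no finite mixture is correct. In (G), $\mu$ has density
proportional to $(\lambda-\tau)^{s-1}e^{-b\lambda}$ on $(\tau,\infty)$. In (N) it
has a positive density on $\R$, and centering the data loses no generality.

For $k=1$ and $\tau=0$ the data follow the Pareto law
$\mathbb P(X>x)=(1+x/b)^{-a}$, and $\tau>0$ adds an exponential cutoff. By
sufficiency, (G) also covers two multivariate problems:
\begin{itemize}
\item $d$ conditionally i.i.d.\ Exponential lifetimes that share a Gamma
distributed rate of shape greater than one ($k=d$);
\item spherical Student data in dimension $d\ge2$, with more than two degrees of
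freedom, fitted by centered spherical Gaussians of unknown variances ($k=d/2$).
\end{itemize}

\subsection{Population EM Convergence Analysis}

The fixed points of EM are not available in closed form. Our first theorem
describes them without locating them.

\begin{theorem}[Every fixed point attracts]\label{thm:local}
Suppose Assumption~\ref{as:dgp} holds, and let $\theta\in\Theta_K$ be a fixed
point of $M$. In the coordinates $(\log c_j,\lambda_j)_j$ and in a suitable norm,
$M$ is a strict contraction on a ball centered at $\theta$.
\end{theorem}

The proof writes the negative Hessian of the likelihood as a square plus a
$K\times K$ quadratic form. Descartes' rule of signs shows that the off-diagonal
entries of this form are nonpositive. Such a form is positive definite as soon as
its matrix maps one positive vector to a positive vector. A symmetry supplies
that vector. A dilation about $x=-b$ preserves both the class of exponential sums
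and the shape of $(x+b)^{-s}$. In the Pareto case its only effect is to move the
endpoint $x=0$, and the resulting boundary term has the required sign.

\begin{theorem}[Uniqueness and global convergence]\label{thm:global}
Suppose Assumption~\ref{as:dgp} holds, and let $K\ge1$.
\begin{enumerate}
\item[(i)] $M$ has exactly one fixed point $\theta^*_K$ in $\Theta_K$. Its
density $P_K^*$ is the unique minimizer of $\KL(f\|P)$ among mixtures with at
most $K$ components.
\item[(ii)] Population EM converges to $\theta_K^*$ from every
$\theta_0\in\Theta_K$. There is $\rho<1$, depending only on the model and on $K$,
such that
\[
\|\theta_t-\theta_K^*\|\le C\rho^t\qquad\text{for all }t\ge0.
\]
The constant $C$ can be chosen uniformly for $\theta_0$ in a compact subset of
$\Theta_K$.
\end{enumerate}
\end{theorem}

The condition on $\theta_0$ cannot be weakened, because EM never separates equal
atoms and never revives a zero weight. Some condition on the data is also needed:
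it is not enough that they be a mixture from the fitted family.

\begin{proposition}\label{prop:counter}
Let the data be the equally weighted mixture of three Exponentials with means
$\varepsilon$, $1$ and $1/\varepsilon$. For all small $\varepsilon>0$, population
EM with two Exponential components has two disjoint invariant compact subsets of
$\Theta_2$, each with nonempty interior and each containing a fixed point.
\end{proposition}

Next we ask how good the limit of EM is for Pareto data.

\begin{theorem}[Accuracy of the limit]\label{thm:rate}
Suppose Assumption~\ref{as:dgp} holds in family \textup{(G)} with $k=1$ and
$\tau=0$. Put $\Delta_K=\KL(f\|P_K^*)$. There is $c>0$, depending only on $a$,
such that
\[
c\sqrt K\,e^{-2\pi\sqrt{aK}}\le\Delta_K\le e^{-(2\pi-o(1))\sqrt{aK}}
\qquad(K\to\infty).
\]
Moreover, for every $K$,
\[
\Delta_K=z_K-1-\log z_K,\qquad\text{where } z_K=P_K^*(0)/f(0)<1.
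\]
\end{theorem}

Thus $(1+o(1))\log^2(1/\varepsilon)/(4\pi^2a)$ Exponential components are
necessary and sufficient for error $\varepsilon$. EM attains this optimum from
every start in $\Theta_K$. The number $z_K$ is the ratio of the fitted mean rate
$\sum_jw_j\lambda_j$ to the true mean rate $a/b$. The identity therefore gives
the error of the fit directly from its parameters.

\subsection{Finite-Sample Convergence Analysis}

Let $F$ and $F_n$ be the true and empirical distribution functions, let $\E_n$
denote the sample average, and put
\[
\varepsilon_n=\|F_n-F\|_\infty+|\E_nX_+-\E X_+|+|\E_nX_--\E X_-|.
\]

\begin{theorem}[Convergence of sample EM]\label{thm:sample}
Suppose Assumption~\ref{as:dgp} holds. Fix $K$ and a compact set
$\mathcal C\subset\Theta_K$. There are constants $C,\varepsilon_*>0$ such that,
whenever $\varepsilon_n\le\varepsilon_*$,
\[
\|\hat\theta_t-\theta_K^*\|\le C(\rho^t+\varepsilon_n)
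\qquad\text{for all }\hat\theta_0\in\mathcal C\text{ and all }t\ge0.
\]
\end{theorem}

The same sample is used at every iteration. By the Dvoretzky--Kiefer--Wolfowitz
inequality and the classical limit theorems for sums, $\varepsilon_n$ is
$O_P(n^{-1/2})$ when the variance is finite. For $\tau=0$ it is
$O_P(\sqrt{\log n/n})$ if $a=2$ and $O_P(n^{-(1-1/a)})$ if $1<a<2$. In every case
$O(\log n)$ iterations reach this accuracy.

\section{Conclusion \& Future Work}\label{sec:conclusion}

Under Assumption~\ref{as:dgp}, the limit of population EM is the same for all
starts with positive weights and distinct atoms, whatever the number of
components. This limit is the best fit that the model allows. Three questions
remain open.
\begin{itemize}
\item \textbf{Other data distributions}: Lloyd's algorithm suggests that
uniqueness may hold whenever the logarithm of the true rate has a log-concave
density. Our proof does not give this, since Step~3 of the proof of
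Theorem~\ref{thm:local} uses the exact form of $f$.
\item \textbf{Other families}: Poisson components lack the symmetry that we use.
For Gamma shapes $k<1$ the integration by parts in that step fails.
\item \textbf{Growing $K$}: We do not bound $\rho$, $C$ or $\varepsilon_*$ in
terms of $K$. Such bounds are needed to let $K$ grow with $n$.
\end{itemize}

\appendix
\section{Proofs of main results}\label{app:main}

For $\theta\in\Theta_K$, let $V$ be the $2K$-dimensional space of functions
\[
\varphi(x)=\sum_{j=1}^K(A_j+B_jx)e^{-\lambda_jx}.
\]
We regard $B_j$ and $\bar A_j=A_1+\dots+A_j$ as linear functionals of $\varphi$,
and write $B=(B_1,\dots,B_K)^\top$. By~\eqref{eq:em}, $\theta$ is a fixed point
if and only if
\begin{equation}\label{eq:orth}
\int(h-1)\varphi\diff\nu=0\qquad\text{for all }\varphi\in V.
\end{equation}
Lemma~\ref{lem:fixed} shows that at a fixed point, $g>1$ away from the atoms,
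$h(0)>1$ in family (G), and
\[
d_j:=\int(h-1)x^2e^{-\lambda_jx}\diff\nu\in(0,\infty].
\]

\subsection*{Proof of Theorem~\ref{thm:local}}
The proof has four steps.

\subsubsection{1. The Hessian:}
Use the coordinates $u=(\log c_j,\lambda_j)_j$, and drop the constraint that $P$
integrates to one. Put $U(u)=\E\log P(X)$ and $Z(u)=\int P\diff\nu$.
Then~\eqref{eq:em} reads $\nabla Z(u^+)=\nabla U(u)$.

We have $\nabla^2Z\succ0$, and $U$ is convex. The second derivatives of
$\log P(x)$ in $u$ are $O((1+x^2)\sum_{i\ne j}r_ir_j)$. This is bounded in $x$,
locally uniformly in $u$, because the atoms are distinct. So $U$ is $C^2$ and $M$
is $C^1$.

At a fixed point the derivative of $M$ is $(\nabla^2Z)^{-1}\nabla^2U$. It is
self-adjoint for the inner product $\nabla^2Z$, and its eigenvalues lie in
$[0,1)$ if
\[
H:=\nabla^2Z-\nabla^2U\succ0.
\]
It therefore suffices to prove that $H\succ0$.

Identify a tangent vector with the first-order change $\varphi\in V$ that it
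produces in $P$. Let $\varphi_j$ be the $j$th summand of $\varphi$.
Differentiating twice gives
\[
H(\varphi,\psi)=\int\Big[\frac{h\varphi\psi}{P}
-(h-1)\sum_j\frac{\varphi_j\psi_j}{c_je^{-\lambda_jx}}\Big]\diff\nu.
\]
By~\eqref{eq:orth} we may change the sum by any element of $V$. Hence
\begin{equation}\label{eq:H1}
H(\varphi,\psi)=\int\Big[\frac{h\varphi\psi}{P}
-(h-1)\sum_j\frac{B_j(\varphi)B_j(\psi)}{c_j}\,x^2e^{-\lambda_jx}\Big]\diff\nu.
\end{equation}

If $X$ has infinite variance, the two terms in~\eqref{eq:H1} need not be
separately integrable. To allow for this, let $J=\{2,\dots,K\}$ in family (G)
with $\tau=0$, and let $J=\{1,\dots,K\}$ in all other cases. Put
\[
W=\{\psi\in V:B_j(\psi)=0\text{ for }j\notin J\},\qquad
\langle\varphi,\psi\rangle=\int\frac{h\varphi\psi}{P}\diff\nu
=\E\Big[\frac\varphi P\,\frac\psi P\Big].
\]
We always have $\varphi/P=O(1+|x|)$ for $\varphi\in V$. If $1\notin J$, then
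$\psi/P$ is bounded for $\psi\in W$, and $x^2e^{-\lambda_jx}/P$ is bounded for
$j\in J$. If $1\in J$, then $X$ has all moments. In either case
$\langle\cdot,\cdot\rangle$ is finite on $V\times W$, and
$e_j:=d_j/c_j\in(0,\infty)$ for $j\in J$. Thus
\begin{equation}\label{eq:H2}
H(\varphi,\psi)=\langle\varphi,\psi\rangle
-\sum_{j\in J}e_jB_j(\varphi)B_j(\psi),\qquad\varphi\in V,\ \psi\in W.
\end{equation}

\subsubsection{2. Dual functions and their signs:}
For $j\in J$, define $\chi_j\in W$ by
\[
\langle\chi_j,\psi\rangle=B_j(\psi)\qquad\text{for all }\psi\in W.
\]
If $1\notin J$, define $\chi_1\in V$ by $B_1(\chi_1)=1$ and
$\langle\chi_1,\psi\rangle=0$ for all $\psi\in W$, and set $e_1=1$. We claim that
for all $i$ and $j$,
\begin{equation}\label{eq:signs}
B_i(\chi_j)\ge0,\qquad\text{and in family (G) also}\quad\bar A_i(\chi_j)<0.
\end{equation}

For $j\in J$, the function $\chi_j$ is orthogonal to
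$\{\psi\in W:B_j(\psi)=0\}$. This space is the kernel of an operator of order
$\dim W-1$ of the kind in Lemma~\ref{lem:rolle}. By part (ii) of that lemma,
applied to $h\chi_j/P$, the function $\chi_j$ has at least $\dim W-1$ zeros in
$\X$. Since $B_j(\chi_j)=\langle\chi_j,\chi_j\rangle>0$, Lemma~\ref{lem:coef}
gives~\eqref{eq:signs}. If $1\notin J$, then $\chi_1$ is orthogonal to $W$ and so
has $2K-1$ positive zeros. Since $B_1(\chi_1)=1$, Lemma~\ref{lem:coef} applies
again.

\subsubsection{3. The symmetry direction:}
Let $v=-(x+b)P'$ in family (G) and $v=xP$ in family (N). Then $v\in V$, and
$B_j(v)$ equals $c_j\lambda_j$ or $c_j$ respectively. We claim that
\begin{equation}\label{eq:sym}
B_j(v)>0\quad\text{and}\quad H(v,\chi_j)>0\qquad\text{for all }j.
\end{equation}
Only the second inequality needs proof.

\emph{Family (G).} For the pair $(v,\varphi)$, the sum in~\eqref{eq:H1} differs
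from $-(x+b)\varphi'$ by an element of $V$. We have $h'=h(f'/f-P'/P)$ and
$-(x+b)f'/f=s+\tau b+\tau x$. Therefore
\begin{align*}
H(v,\varphi)
&=\int(x+b)\big[(h-1)\varphi'-h\varphi P'/P\big]\diff\nu\\
&=\int(x+b)\big((h-1)\varphi\big)'\diff\nu
+(s+\tau b)\langle P,\varphi\rangle+\tau\langle xP,\varphi\rangle,
\end{align*}
where the last term is absent if $\tau=0$.

Integrate the first term by parts. The boundary term at infinity vanishes because
$x^{k+1}f(x)\to0$. The derivative of $(x+b)x^{k-1}$ is
$kx^{k-1}+b(k-1)x^{k-2}$, and $kx^{k-1}$ contributes nothing by~\eqref{eq:orth}.
So the first term equals $-b\,\Gamma(\varphi)$, where for $k=1$
\[
\Gamma(\varphi)=(h(0)-1)\varphi(0)=(h(0)-1)\bar A_K(\varphi),
\]
and for $k>1$
\[
\Gamma(\varphi)=(k-1)\int(h-1)\frac\varphi x\diff\nu
=(k-1)\sum_i\bar A_i(\varphi)
\int_{\lambda_i}^{\lambda_{i+1}}N(\lambda)\big(g(\lambda)-1\big)\diff\lambda.
\]
Here $\lambda_{K+1}=\infty$. The last equality uses~\eqref{eq:rep},
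\eqref{eq:orth} and Fubini's theorem, which applies because
$\int_0^\infty(h+1)e^{-\lambda_1x}x^{k-2}\diff x<\infty$.

By~\eqref{eq:signs} and Lemma~\ref{lem:fixed}, $\Gamma(\chi_j)<0$. Since
$B(P)=0$, we have $\langle P,\chi_j\rangle=0$. If $\tau>0$, then $W=V$ and
$\langle xP,\chi_j\rangle=c_j$. Hence
\[
H(v,\chi_j)=-b\,\Gamma(\chi_j)+\tau c_j>0.
\]

\emph{Family (N).} Now the sum in~\eqref{eq:H1} differs from $x\varphi$ by an
element of $V$. Also $\varphi'\in V$ and $f'/f=(1-\sigma^{-2})x$. Gaussian
integration by parts and~\eqref{eq:orth} give
\begin{align*}
H(v,\varphi)&=\langle xP,\varphi\rangle-\int x(h-1)\varphi\diff\nu
=\langle xP,\varphi\rangle-\int h'\varphi\diff\nu\\
&=\sigma^{-2}\langle xP,\varphi\rangle+\langle P',\varphi\rangle.
\end{align*}
Since $B(P')=0$, we obtain $H(v,\chi_j)=c_j/\sigma^2>0$.

\subsubsection{4. Positivity:}
Define $\Pi\varphi=\varphi-\sum_{j=1}^Ke_jB_j(\varphi)\chi_j$. Then
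$\Pi\varphi\in W$. By~\eqref{eq:H2},
\[
\langle\Pi\varphi,\psi\rangle=H(\varphi,\psi)\qquad\text{for all }\psi\in W.
\]
It follows that for all $\varphi,\psi\in V$,
\begin{equation}\label{eq:split}
H(\varphi,\psi)-\langle\Pi\varphi,\Pi\psi\rangle
=H(\varphi,\psi-\Pi\psi)=\sum_je_jH(\varphi,\chi_j)B_j(\psi).
\end{equation}
The left side is symmetric, and the right side depends on $\psi$ only through
$B(\psi)$. So~\eqref{eq:split} equals $B(\psi)^\top GB(\varphi)$ for a symmetric
$K\times K$ matrix $G$, which satisfies
\[
(GB(\varphi))_j=e_jH(\varphi,\chi_j).
\]

For $j\in J$ we have
$H(\varphi,\chi_j)=\langle\Pi\varphi,\chi_j\rangle=B_j(\Pi\varphi)$.
By~\eqref{eq:signs}, this gives
\[
G_{ji}=-e_je_iB_j(\chi_i)\le0\qquad(i\ne j).
\]
At most one index lies outside $J$, so by symmetry all off-diagonal entries of
$G$ are nonpositive. By~\eqref{eq:sym}, the vectors $y=B(v)$ and $Gy$ have
positive entries. The identity
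\[
z^\top Gz=\sum_j\frac{(Gy)_j}{y_j}z_j^2
-\sum_{i<j}G_{ij}y_iy_j\Big(\frac{z_i}{y_i}-\frac{z_j}{y_j}\Big)^2
\]
now shows that $G\succ0$. Finally,
\[
H(\varphi,\varphi)=\langle\Pi\varphi,\Pi\varphi\rangle
+B(\varphi)^\top GB(\varphi).
\]
This is positive unless $B(\varphi)=0$ and $\Pi\varphi=0$, which together force
$\varphi=0$. \qed

\subsection*{Proof of Theorem~\ref{thm:global}}
We prove the theorem by induction on $K$, together with the inequalities
$\ell(\theta_1^*)<\dots<\ell(\theta_K^*)$. For $K=1$, EM reaches the unique
maximizer in one step. Let $K\ge2$ and fix an orbit $(\theta_t)$ in $\Theta_K$. A
subscript $t$ marks objects computed from $\theta_t$. Steps 1--4 show that the
orbit converges to a fixed point in $\Theta_K$.

\subsubsection{1. Limit points:}
Define $q(u)$ by $\mathbb P(X>q(u))=u$. Since $0\le r_j\le1$, \eqref{eq:em}
implies that for $t\ge1$,
\begin{equation}\label{eq:quant}
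\E[X\mid X<q(1-w_{j,t})]\le m(\lambda_{j,t})\le\E[X\mid X>q(w_{j,t})].
\end{equation}
So every subsequence has a further subsequence along which all weights converge,
and $\lambda_{j,t}$ converges in $\Lambda$ whenever $\lim w_{j,t}>0$.

The envelope $\sup_\lambda p_\lambda(x)$ is $Cx^{-k}$ in (G) and $e^{x^2/2}$ in
(N). Hence $P_t$ converges pointwise along this subsequence to the mixture
$\bar P$ of the surviving components. The envelope bounds $P_t$ above, and any
surviving component bounds it below. By dominated convergence,
$\ell(\theta_t)\to\E\log\bar P(X)$, and the updates~\eqref{eq:em} of the
surviving components converge to the updates computed from $\bar P$.

The likelihood is increasing and bounded above, so the right side
of~\eqref{eq:ascent} tends to zero. After merging equal atoms, $\bar P$ is
therefore a fixed point in $\Theta_L$ for some $L\le K$.

If $L=K$ for some subsequence, the whole orbit converges by
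Theorem~\ref{thm:local}. Suppose that this never happens. By induction each limit
is some $P_L^*$ with $L<K$, and $L$ is determined by $\lim_t\ell(\theta_t)$. So,
along the whole orbit, $P_t\to\bar P=P_L^*$ pointwise and the mixing measures
converge weakly. Let $\eta_1<\dots<\eta_L$ be the atoms of $\bar P$, and let
$\bar h,\bar g,\bar d_l$ be the corresponding objects. We derive a contradiction.

\subsubsection{2. The limiting atoms repel:}
Fix $\eta=\eta_l$. Put $\lambda=\eta+\varepsilon$ and $y=x-m(\lambda)$.
By~\eqref{eq:orth}, the integral $I=\int\bar hp_\lambda y\diff\nu$ is a positive
multiple of
\[
-\varepsilon\int(\bar h-1)e^{-\eta x}\,
\frac{y(1-e^{-\varepsilon y})}{\varepsilon}\diff\nu.
\]
The fraction is nonnegative and tends to $(x-m(\eta))^2$ as $\varepsilon\to0$.
Apply Fatou's lemma to the term containing $\bar h$ and dominated convergence to
the other term. The last integral then has lower limit at least $\bar d_l>0$. So
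for all small $\varepsilon\ne0$, the possibly infinite number $I$ has the sign of
$-\varepsilon$.

Take such an $\varepsilon>0$. For large $t$, some atom within $\varepsilon/2$ of
$\eta$ has weight bounded below. Hence $h_tp_\lambda\le Cf$ on $\{y\ge0\}$.
Dominated convergence on this set, and Fatou's lemma on its complement, give
\[
\limsup_t\int h_tp_\lambda y\diff\nu\le I<0.
\]
If $t$ is large and $\lambda_{j,t}\ge\lambda$, then~\eqref{eq:em2} gives
$m(\lambda_{j,t+1})\le\tilde m_t(\lambda)<m(\lambda)$. Thus an atom that lies
above $\eta+\varepsilon$ at a late time stays there. Exchanging the two
half-lines gives the same conclusion below $\eta-\varepsilon$.

Consequently each atom either converges to some $\eta_l$, or eventually stays on
a fixed side of every $\eta_l$, at distance at least some fixed $\varepsilon>0$.
Call an atom of the second kind \emph{free}. By weak convergence, the weight of a
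free atom tends to zero.

\subsubsection{3. There are no free atoms:}
By Fatou's lemma, $\bar g$ is lower semicontinuous, and
$\liminf g_t(\zeta_t)\ge\bar g(\zeta)$ whenever $\zeta_t\to\zeta\in\Lambda$. So
for every compact $\mathcal K\subset\Lambda\setminus\{\eta_1,\dots,\eta_L\}$,
\begin{equation}\label{eq:grow}
\liminf_t\,\inf_{\mathcal K}g_t\ge\min_{\mathcal K}\bar g>1.
\end{equation}
By~\eqref{eq:em2}, a free atom cannot remain in such a set. It remains to exclude
free atoms below $\eta_1$ and above $\eta_L$.

\emph{Free atoms below $\eta_1$.} Suppose that their index set $S$ is nonempty.
It is an initial segment of $\{1,\dots,K\}$, so $R_t=\sum_{j\in S}r_{j,t}$ is
increasing in $x$. Let $u_t=\sum_{j\in S}w_{j,t}$. We show that $u_{t+1}\ge u_t$
for large $t$, which contradicts $0<u_t\to0$.

Put $x_t=q(2u_t)$. If $R_t(x_t)\ge1/2$, then $u_{t+1}=\E R_t(X)\ge u_t$. So
assume that $R_t(x_t)<1/2$.

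By Lemma~\ref{lem:fixed} there is $\eta_0<\eta_1$ in $\Lambda$ with
$\mu(-\infty,\eta_0)>0$, so that $f/p_{\eta_0}\to\infty$ as $x\to\infty$. For
large $t$, all atoms outside $S$ exceed $\eta_0$. Their densities are then at
most $p_{\eta_0}(x)$ for $x\ge m(\eta_0)$. Hence
\begin{equation}\label{eq:tail}
h_t\ge f/(2p_{\eta_0})\qquad\text{on }[m(\eta_0),x_t].
\end{equation}

Since $\bar h(x)\to\infty$ as $x\to\infty$, we have $\bar g(\lambda)\to\infty$ as
$m(\lambda)\to\infty$. So there is $\gamma>0$ with $\bar g\ge1+2\gamma$ on
$\{\lambda\le\eta_1-\varepsilon\}$. Choose $\kappa>0$ with
$(1-K\kappa)(1+\gamma)\ge1$.

Consider $j\in S$ with $w_{j,t}\ge\kappa u_t$. By~\eqref{eq:quant},
$m(\lambda_{j,t})\le\E[X\mid X>q(\kappa u_t)]$. For large $t$ this is at most
$Cx_t$ in (G), because $q(u)$ is of order $u^{-1/a}$ or $\log(1/u)$ and
$\E[X\mid X>x]=O(x)$. It is at most $x_t+1$ in (N), because
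$q(\kappa u)-q(2u)\to0$ and $\E[X\mid X>x]-x\to0$. In both families,
$p_{\lambda_{j,t}}$ gives $\{x\le x_t\}$ probability at least some constant
$\delta>0$.

Choose $x_*\ge m(\eta_0)$ beyond which $f/(2p_{\eta_0})\ge2(1+\gamma)/\delta$.
If $p_{\lambda_{j,t}}$ gives $\{x<x_*\}$ probability at most $\delta/2$,
then~\eqref{eq:tail} yields $g_t(\lambda_{j,t})\ge1+\gamma$. Otherwise
$\lambda_{j,t}$ lies in a fixed compact subset of
$\{\lambda\in\Lambda:\lambda\le\eta_1-\varepsilon\}$, and~\eqref{eq:grow} yields
the same bound for large $t$. Summing over these $j$ gives
$u_{t+1}\ge(1+\gamma)(1-K\kappa)u_t\ge u_t$.

\emph{Free atoms above $\eta_L$.} In (N), the reflection $x\mapsto-x$ reduces
this to the previous case. In (G), let $(w_t,\lambda_t)$ be such a component and
let $r_t$ be its responsibility.

Put $\omega=s/b+\tau$ and $\tilde f(x)=f(0)e^{-\omega x}$. Then $f/\tilde f$ is
increasing and at least one. Since $P_t$ is decreasing, $h_te^{\omega x}$ is
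increasing. So $Q_{\lambda_t}$ dominates $p_{\lambda_t+\omega}$ in likelihood
ratio, and
\begin{equation}\label{eq:slow}
\lambda_{t+1}\le\lambda_t+\omega.
\end{equation}

Since $\bar h(0)>1$, there is $x_0>0$ with $\tilde f(x_0)>\bar P(x_0)$. Let
$Y(\lambda)=\int(x-x_0)_+p_\lambda\diff\nu$, a positive decreasing function. Let
$\tilde wp_{\tilde\lambda}$ have the same mass and mean as $\tilde fr_t$. The two
properties of $f/\tilde f$ give $\tilde w\le w_{t+1}$ and
$\tilde\lambda\ge\lambda_{t+1}$.

The logarithm of $\tilde fr_t/(\tilde wp_{\tilde\lambda})$ is concave, because
$\log P_t$ is convex. The difference $\tilde fr_t-\tilde wp_{\tilde\lambda}$ is
orthogonal to $1$ and $x$. So it either vanishes or has sign pattern $-,+,-$. Its
integral against a convex function is therefore nonpositive, as one sees by
subtracting the chord through the two crossing points. Thus
\[
w_{t+1}Y(\lambda_{t+1})\ge\tilde wY(\tilde\lambda)
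\ge\int(x-x_0)_+\tilde fr_t\diff\nu
\ge\frac{w_t}{P_t(x_0)}\int(x-x_0)_+\tilde fp_{\lambda_t}\diff\nu.
\]
As $\lambda\to\infty$, the probability measure
$(x-x_0)_+p_\lambda\nu/Y(\lambda)$ concentrates at $x_0$. Hence there are
$\gamma>0$ and $\lambda_*>\eta_L+\varepsilon$ such that, for large $t$,
\begin{equation}\label{eq:lyap}
\lambda_t\ge\lambda_*\quad\Longrightarrow\quad
w_{t+1}Y(\lambda_{t+1})\ge(1+\gamma)w_tY(\lambda_t).
\end{equation}

Since $w_tY(\lambda_t)\le Y(\eta_L)$, it follows that $\lambda_t<\lambda_*$
infinitely often. Let $t<t'$ be two consecutive such times, both large.
By~\eqref{eq:grow}, $w_{t+1}\ge w_t$. Then~\eqref{eq:slow} and~\eqref{eq:lyap}
give
\[
w_{t'}Y(\eta_L)\ge(1+\gamma)^{t'-t-1}w_tY(\lambda_*+\omega).
\]
So $w_{t'}\ge w_t$ if $t'-t$ exceeds a constant $t_*$. If $t'-t\le t_*$, the atom
stays in $[\eta_L+\varepsilon,\lambda_*+t_*\omega]$ between these times, and
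$w_{t'}\ge w_t$ by~\eqref{eq:grow}. This contradicts $0<w_t\to0$.

\subsubsection{4. Atoms cannot merge:}
Every atom now converges to some $\eta_l$. Since $L<K$, two adjacent atoms
$j,j+1$ have the same limit $\eta=\eta_l$. Put
$D_t=m(\lambda_{j,t})-m(\lambda_{j+1,t})$, so that $0<D_t\to0$.
By~\eqref{eq:em2} and Cauchy's mean value theorem,
\[
\frac{D_{t+1}}{D_t}=\frac{\Var(Q_{\zeta_t,t})}{\Var(p_{\zeta_t})}
\qquad\text{for some }\zeta_t\in(\lambda_{j,t},\lambda_{j+1,t}).
\]
The mean $\tilde m_t(\zeta_t)$ lies between the means of the two updated
components, so it tends to $m(\eta)$.

We next check that $\limsup g_t(\zeta_t)\le1$. Some atom near $\eta$ has weight
bounded below, so $h_tp_{\zeta_t}\le Cfe^{|x|}$. In (N), dominated convergence
gives $g_t(\zeta_t)\to\bar g(\eta)=1$. In (G), Markov's inequality gives, for
each $R>0$,
\[
g_t(\zeta_t)\Big(1-\frac{\tilde m_t(\zeta_t)}R\Big)
\le\int_0^Rh_tp_{\zeta_t}\diff\nu\longrightarrow
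\int_0^R\bar hp_\eta\diff\nu\le1,
\]
and we let $R\to\infty$. Fatou's lemma and~\eqref{eq:orth} now yield
\[
\liminf_t\Var(Q_{\zeta_t,t})\ge\int\bar hp_\eta\,(x-m(\eta))^2\diff\nu
=\Var(p_\eta)+\frac{\bar d_l}{N(\eta)}>\Var(p_\eta).
\]
So $D_t$ eventually increases, which is a contradiction.

\subsubsection{5. Uniqueness and rate:}
We have shown that every orbit converges to a fixed point in $\Theta_K$. By
Theorem~\ref{thm:local} and the continuity of $M$, each fixed point has an open
basin of attraction. These basins partition the connected set $\Theta_K$. So
there is exactly one fixed point $\theta_K^*$. By~\eqref{eq:ascent}, it is the
unique maximizer of $\ell$ on $\Theta_K$.

Choose $\lambda$ that is not an atom of $P_{K-1}^*$. By Lemma~\ref{lem:fixed},
the log-likelihood of $(1-\varepsilon)P_{K-1}^*+\varepsilon p_\lambda$ has right
derivative $g(\lambda)-1\in(0,\infty]$ at $\varepsilon=0$. Hence
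$\ell(\theta_K^*)>\ell(\theta_{K-1}^*)$. This proves (i) and the induction
inequality.

The contraction ball of Theorem~\ref{thm:local} is invariant. By compactness, all
orbits from a compact set lie in it after a common finite time. This proves (ii).
\qed

\subsection*{Proof of Proposition~\ref{prop:counter}}
Let $\beta<\beta'$ be the two fitted means. Let $w$ and $r$ be the weight and
responsibility of the component with mean $\beta$. Consider two closed cubes of
side $1/10$:
\begin{itemize}
\item one centered at $(1/3,1,1/2)$ in the coordinates
$(w,\beta/\varepsilon,\varepsilon\beta')$;
\item one centered at $(2/3,1/2,1)$ in the coordinates
$(w,\beta,\varepsilon\beta')$.
\end{itemize}
They are disjoint for small $\varepsilon$. Uniformly on either cube, as
$\varepsilon\to0$, we have $r(x)\to1$ for $x=O(\beta)$, and
$r(x)\le\min\{1,C\varepsilon^{-2}e^{-x/(2\beta)}\}$ for all $x$.

A true component with mean $O(\beta)$ therefore contributes a fraction $1-o(1)$
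of its mass and first moment to $\E r$ and $\E Xr$. Every other true component
has density $O(\varepsilon/\beta)$. It contributes
$O(\varepsilon\log(1/\varepsilon))$ to $\E r$ and
$O(\beta\varepsilon\log^2(1/\varepsilon))$ to $\E Xr$. Also
$\varepsilon\,\E X\to1/3$.

By~\eqref{eq:em}, $M$ converges uniformly on each cube to its center. For small
$\varepsilon$ it maps each cube into itself, and Brouwer's theorem gives a fixed
point in each. \qed

\subsection*{Proof of Theorem~\ref{thm:rate}}
By scaling we may take $b=1$. Then $f(x)=a(1+x)^{-a-1}$ and
$\diff\mu\propto\lambda^ae^{-\lambda}\diff\lambda$. For a positive function $P$,
write $\Phi=f\log(f/P)-f+P\ge0$.

\subsubsection{1. The identity:}
Take $P=P_K^*$, so that $\Delta_K=\int\Phi\diff x$. We have
$\Phi'=f'\log h-(h-1)P'$ and $(1+x)f'=-(a+1)f$. Also $(1+x)P'\in V$, and
$(1+x)\Phi\to0$ at infinity. Integration by parts and~\eqref{eq:orth} give
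\[
\Delta_K=-\Phi(0)-\int(1+x)\Phi'\diff x=-\Phi(0)+(a+1)\Delta_K.
\]
Since $f(0)=a$, we obtain $\Delta_K=\Phi(0)/a=z_K-1-\log z_K$. By
Lemma~\ref{lem:fixed}, $z_K<1$.

\subsubsection{2. The lower bound:}
We use Newman's logarithmic integral~\cite{newman}. Let $P$ be any
$K$-component mixture. Put $T=2\pi\sqrt{K/a}$, $\delta=e^{-T}$ and
\[
\mathcal B(z)=\prod_{j=1}^K\frac{z-\lambda_j}{z+\lambda_j},\qquad
\hat\psi(z)=\mathcal B(z)^2(z+\delta)^{-a/2-1}.
\]
In the right half-plane $|\mathcal B|\le1$, so $\hat\psi$ is the Laplace
transform of a real function $\psi$. Inversion along the line
$\operatorname{Re}z=1/x$ gives
\[
|\psi(x)|\lesssim\min(x,1/\delta)^{a/2},\qquad\text{and hence}\quad
\E\psi(X)^2\lesssim T.
\]
Since $\hat\psi$ vanishes at the atoms, $\int P\psi\diff x=0$.

For each $j$, the function $\log|(\lambda-\lambda_j)/(\lambda+\lambda_j)|$ is
negative on $(0,\infty)$, and its integral against $\diff\lambda/\lambda$ is
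$-\pi^2/2$. Jensen's inequality therefore gives
\[
\E\psi(X)=\int\hat\psi\diff\mu
\ge c\int_\delta^1\mathcal B(\lambda)^2\lambda^{a/2}\frac{\diff\lambda}\lambda
\ge cT\exp\Big(-\frac{\pi^2K}T-\frac{aT}4\Big)=cT\delta^{a/2}.
\]
Let $\varepsilon$ be a small constant multiple of $\delta^{a/2}$. Then
$|\varepsilon\psi|\le1/2$, and $P(1+\varepsilon\psi)$ is a probability density.
Its divergence from $f$ is nonnegative, so
\[
\KL(f\|P)\ge\E\log(1+\varepsilon\psi)
\ge\varepsilon\E\psi-\varepsilon^2\E\psi^2\ge cT\delta^a.
\]
This is the lower bound, because $\delta^a=e^{-2\pi\sqrt{aK}}$.

\subsubsection{3. The upper bound:}
Fix $R>1$. In this step constants may depend on $a$ and $R$. For a large integer
$n$, put $\delta=R^{-n}$ and $T=n\log R$.

For $0\le i<n$, apply Lemma~\ref{lem:quad} to $\mu$ on $[R^{-i-1},R^{-i}]$ with
\[
l_i=\Big\lceil\frac12+\frac{a(n-i)\log R\,\log(8R)}{2\pi^2}\Big\rceil
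\]
atoms. This interval has $\mu$-mass $O(R^{-i(a+1)})$. So the error at $x$ is at
most $C\delta^{a/2}R^{-i(a/2+1)}\exp(-R^{-i-1}x/2)$. On $[1,T^2]$, the lemma
gives error $O(\delta^{a/2}e^{-x/2})$ with $O(T\log T)$ atoms. Discarding the
mass of $\mu$ above $T^2$ costs no more than this.

Summing these errors, we obtain an exponential sum $P_0$ with positive
coefficients such that
\begin{equation}\label{eq:approx}
\Big|P_0(x)-\int_\delta^\infty e^{-\lambda x}\diff\mu\Big|
\lesssim\delta^{a/2}(1+x)^{-a/2-1}.
\end{equation}
Let $P=P_0+\delta^{a+1}e^{-\delta x}$. Its number of terms is at most
\begin{equation}\label{eq:count}
\frac{\log(8R)}{\log R}\cdot\frac{aT^2}{4\pi^2}+O(T\log T).
\end{equation}

We bound $\int\Phi\diff x$ on two ranges. Since
$\mu(0,\delta)\lesssim\delta^{a+1}$, \eqref{eq:approx} gives
\[
|P/f-1|\le C(\delta(1+x))^{a/2}\le1/2\qquad\text{for }1+x\le c/\delta,
\]
if $c$ is small. On this range $\Phi\le(f-P)^2/P\lesssim\delta^a/(1+x)$, which
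integrates to $O(T\delta^a)$.

On the remaining range, $P\ge\delta^{a+1}e^{-\delta x}$ gives
$\log(f/P)\le C+\delta x$. Since $a>1$, the integral of $f\log(f/P)$ over this
range is at most $C\delta^a$. By~\eqref{eq:approx}, so is the integral of $P$.

Thus $\int\Phi\diff x\lesssim Te^{-aT}$. Rescaling $P$ to unit mass can only
decrease this integral, and turns it into $\KL(f\|P)$. Given $K$, choose the
largest $n$ for which~\eqref{eq:count} is at most $K$. By
Theorem~\ref{thm:global}(i),
\[
\limsup_{K\to\infty}\frac{\log\Delta_K}{\sqrt K}
\le-2\pi\sqrt{\frac{a\log R}{\log(8R)}}.
\]
Letting $R\to\infty$ completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:sample}}
For $\theta$ in a compact subset of $\Theta_K$, consider the functions
\[
r_j(x)\qquad\text{and}\qquad
xr_j(x)-x_+\mathbf 1_{\{j=1\}}+x_-\mathbf 1_{\{j=K\}}.
\]
Their derivatives are bounded by $Ce^{-c|x|}$, so their total variations are
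uniformly bounded. Integrating by parts against $F_n-F$ shows that the sample and
population expectations in~\eqref{eq:em} differ by $O(\varepsilon_n)$. For small
$\varepsilon_n$, the sample map $M_n$ therefore satisfies
$\|M_n-M\|\le C\varepsilon_n$ on this compact set.

Use the coordinates and norm of Theorem~\ref{thm:local}. Choose $t_0$ so that all
population orbits from $\mathcal C$ lie within half the radius of the contraction
ball at time $t_0$. The map $M$ is Lipschitz on a compact neighborhood of these
orbits. So for small $\varepsilon_n$, the sample and population orbits from a
common start differ by $O(\varepsilon_n)$ up to time $t_0$. In particular
$\hat\theta_{t_0}$ lies in the ball. There,
\[
\|\hat\theta_{t+1}-\theta_K^*\|\le\rho\|\hat\theta_t-\theta_K^*\|+C\varepsilon_n.
\]
For small $\varepsilon_n$ this keeps the sample orbit in the ball, and iterating
the inequality proves the theorem. \qed

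\section{Additional technical results}\label{app:tech}

The first two lemmas are classical; see~\cite{ps}. We include their short proofs.
We say that a signed measure has at most $n$ sign changes if $\R$ splits into at
most $n+1$ consecutive intervals, possibly single points, on each of which the
measure has a constant sign.

\begin{lemma}[Descartes' rule]\label{lem:descartes}
Let $\xi\ne0$ have at most $n$ sign changes. Then
$\int e^{-\lambda x}\diff\xi(\lambda)$ has at most $n$ zeros, counted with
multiplicity, in any open interval where it converges absolutely.
\end{lemma}
\begin{proof}
This is clear if $\xi$ has constant sign. Otherwise let $\lambda_0$ be a point
where its sign changes. Multiply the transform by $e^{\lambda_0x}$ and
differentiate. Up to a positive factor, the result is the transform of
$(\lambda_0-\lambda)\xi$, which is nonzero and has at most $n-1$ sign changes.
Conclude by induction and Rolle's theorem. \qed
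\end{proof}

\begin{lemma}\label{lem:rolle}
Let $\mathcal L=\prod_{i=1}^n(\frac{\mathrm d}{\mathrm dx}+\alpha_i)$ with real
$\alpha_i$.
\begin{enumerate}
\item[(i)] A nonzero element of $\ker\mathcal L$ has at most $n-1$ real zeros,
counted with multiplicity.
\item[(ii)] Let $u$ be continuous on $\X$ with finitely many zeros. If
$\int u\varphi\diff\nu=0$ for all $\varphi\in\ker\mathcal L$, then $u$ changes
sign at least $n$ times.
\item[(iii)] If $u$ is smooth, $\mathcal Lu>0$ on $\R$, and $u$ has $n$ distinct
zeros, then these zeros are simple, there are no others, and $u>0$ to the right
of the last.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $(\frac{\mathrm d}{\mathrm dx}+\alpha)u=e^{-\alpha x}(e^{\alpha x}u)'$,
each factor lowers the number of zeros by at most one. This gives (i) by
induction.

For (ii), suppose that $u$ changes sign at exactly $n'<n$ points. The kernel of
the product of the first $n'+1$ factors contains some $\varphi\ne0$ that vanishes
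at these points. By (i), its zeros are simple and it has no others. So $u\varphi$
has constant sign, a contradiction.

For (iii), let $u_i$ be the result of applying the first $i$ factors to $u$. It
has at least $n-i$ zeros by Rolle's theorem. It has no more, counted with
multiplicity, because $u_n>0$. Hence all zeros of $u_i$ lie to the left of the
last zero of $u_{i-1}$. If $u_i>0$ beyond its own zeros, then
$e^{\alpha_ix}u_{i-1}$ increases from the last zero of $u_{i-1}$ onward. Downward
induction from $i=n$ finishes the proof. \qed
\end{proof}

The next lemma turns a count of zeros into information on the coefficients.

\begin{lemma}\label{lem:coef}
Let $0\ne\varphi\in V$ and $\lambda_{K+1}=\infty$. For $x>0$,
\begin{equation}\label{eq:rep}
\frac{\varphi(x)}x=\sum_{j=1}^KB_je^{-\lambda_jx}
+\sum_{j=1}^K\bar A_j\int_{\lambda_j}^{\lambda_{j+1}}e^{-\lambda x}\diff\lambda.
\end{equation}
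\begin{enumerate}
\item[(i)] If $\varphi$ has $2K-1$ positive zeros, then
$B_1,\bar A_1,\dots,B_K,\bar A_K$ are nonzero and alternate in sign.
\item[(ii)] If $B_1=0$ and $\varphi$ has $2K-2$ positive zeros, the same holds
for this list with $B_1$ removed.
\item[(iii)] If $\varphi$ has $2K-1$ real zeros, then $B_1,\dots,B_K$ are nonzero
and have the same sign.
\end{enumerate}
\end{lemma}
\begin{proof}
Formula~\eqref{eq:rep} follows from
$e^{-\lambda_jx}/x=\int_{\lambda_j}^\infty e^{-\lambda x}\diff\lambda$. It writes
$\varphi/x$ as the Laplace transform of a measure whose successive signs are
those of the list in (i). So (i) and (ii) follow from
Lemma~\ref{lem:descartes}. For (iii), translate $\varphi$ until its zeros are
positive. Translation preserves $V$ and multiplies each $B_j$ by a positive
number. \qed
\end{proof}

The following description of fixed points is the analogue, for continuous mixing
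measures and for both of our families, of~\cite[Proposition~3.1]{bb}.

\begin{lemma}\label{lem:fixed}
Suppose Assumption~\ref{as:dgp} holds, and let $\theta\in\Theta_K$ be a fixed
point.
\begin{enumerate}
\item[(i)] $\mu(-\infty,\lambda_1)>0$, and hence $h(x)\to\infty$ as $x\to\infty$.
\item[(ii)] In family \textup{(G)}, $h(0)>1$.
\item[(iii)] $g(\lambda)\in(1,\infty]$ for every $\lambda\in\Lambda$ that is not
an atom, and $d_j\in(0,\infty]$ for every $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $f-P$ is the Laplace transform of
$\mu-\sum_jc_j\delta_{\lambda_j}$. The transform converges on $(-b,\infty)$ in
(G) and on $\R$ in (N). The measure has at most $2K$ sign changes, and at most
$2K-1$ if $\mu(-\infty,\lambda_1)=0$.

On the other hand, $V$ is the kernel of
$\mathcal L=\prod_j(\frac{\mathrm d}{\mathrm dx}+\lambda_j)^2$.
By~\eqref{eq:orth} and Lemma~\ref{lem:rolle}(ii), $h-1$ changes sign at least
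$2K$ times in $\X$. Lemma~\ref{lem:descartes} now gives (i). It also shows that
$f-P$ has exactly $2K$ zeros $x_1<\dots<x_{2K}$ in its interval of convergence,
all simple and all in $\X$. By (i), $h-1$ has the sign of $\prod_i(x-x_i)$. This
gives (ii).

For (iii), let $u$ be either $e^{-\lambda x}$, with $\lambda$ not an atom, or
$x^2e^{-\lambda_jx}$. Then $\mathcal Lu$ equals
\[
\prod_i(\lambda_i-\lambda)^2\,e^{-\lambda x}\qquad\text{or}\qquad
2\prod_{i\ne j}(\lambda_i-\lambda_j)^2\,e^{-\lambda_jx},
\]
and is positive in both cases. By Lemma~\ref{lem:rolle}(i), some $\varphi\in V$
interpolates $u$ at $x_1,\dots,x_{2K}$. By Lemma~\ref{lem:rolle}(iii),
$u-\varphi$ has the same sign as $h-1$. So~\eqref{eq:orth} gives
\[
\int(h-1)u\diff\nu=\int(h-1)(u-\varphi)\diff\nu\in(0,\infty].
\]
\qed
\end{proof}

Our last lemma uses Zolotarev's bound; see~\cite[Section~3]{bt}. It states that
for $0<u<v$ and $n\ge1$ there are distinct $s_1,\dots,s_n\in[u,v]$ such that
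\begin{equation}\label{eq:zol}
\max_{\lambda\in[u,v]}\prod_{i=1}^n\Big|\frac{\lambda-s_i}{\lambda+s_i}\Big|
\le2\exp\Big(-\frac{\pi^2n}{2\log(4v/u)}\Big).
\end{equation}

\begin{lemma}\label{lem:quad}
Let $\xi$ be a finite positive measure with infinite support in
$[u,v]\subset(0,\infty)$, and let $l\ge1$. There is a positive measure $\xi_l$
with $l$ atoms in $[u,v]$ such that, for all $x\ge0$,
\[
\Big|\int e^{-\lambda x}\diff(\xi-\xi_l)\Big|
\le4\sqrt{2v/u}\;\xi([u,v])\,e^{-ux/2}
\exp\Big(-\frac{\pi^2(l-1/2)}{\log(8v/u)}\Big).
\]
\end{lemma}
\begin{proof}
Shift $\xi$ to the left by $u/2$. This produces the factor $e^{-ux/2}$ and leaves
a measure on $[u/2,v]$, which we still call $\xi$. Take $s_1,\dots,s_{2l-1}$
from~\eqref{eq:zol} for this interval. Put $\Omega(\lambda)=\prod_i(\lambda+s_i)$
and $\mathcal B(\lambda)=\prod_i(\lambda-s_i)/\Omega(\lambda)$.

Let $\xi_l/\Omega$ be the $l$-point Gauss quadrature rule for $\xi/\Omega$. Then
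$\xi_l$ and $\xi$ give the same integral to every function $q/\Omega$, where $q$
is a polynomial of degree at most $2l-1$. In particular they have the same mass.

Work in the Hardy space of Laplace transforms of functions in $L^2(0,\infty)$,
with the $L^2$ norm. The function $E(\lambda)=e^{-\lambda x}/(\lambda+v)$ has
norm $(2v)^{-1/2}$. Let $E_0$ be its orthogonal projection onto the span of the
reproducing kernels $1/(\lambda+s_i)$. Then $E-E_0$ vanishes at each $s_i$, so
$E-E_0=\mathcal BE_1$ with $\|E_1\|\le\|E\|$. Since
$|E_1(\lambda)|\le(2\lambda)^{-1/2}\|E_1\|$, we obtain
\[
|e^{-\lambda x}-(\lambda+v)E_0(\lambda)|\le\sqrt{2v/u}\;|\mathcal B(\lambda)|
\qquad\text{on }[u/2,v].
\]
The function $(\lambda+v)E_0$ has the form $q/\Omega$ with $\deg q\le2l-1$.
Integrating against $\xi-\xi_l$ and applying~\eqref{eq:zol} gives the bound.
Finally, shift both measures back. \qed
\end{proof}

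\end{document}
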